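# The quartile-based estimator of an AR(p) process with change-points is consistent only for Gaussian innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakar (2015) segments an AR($p$) series in two steps. The autoregression coefficients are first estimated from the differenced data with the robust scale $Q_n$, and the decorrelated series is then segmented. The first step is justified under a Gaussian assumption. We ask for which other distributions of the innovations it is consistent, and prove that there are none. For every fixed $p\ge2$ and every integrable non-Gaussian distribution, the estimator is inconsistent on an open set of coefficients. The proof rests on a characterization of the Gaussian distribution by a single quantile. We also show that the error can be of any size. For an AR(1) process with coefficient $1/2$, every real number is the limit of the estimator for some bounded, symmetric and unimodal innovations. For one such distribution, the modified BIC reports changes in a stationary series with probability tending to one.

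## 1. Introduction

Series in which changes of the mean are sought, in climatology or geodesy for instance, are usually autocorrelated. The dependence has to be estimated in order to find the changes, while the changes disturb its estimation. For autoregressive noise, two families of estimators avoid this circle by working on differences of the data:

- Estimators based on sample moments (Gallagher et al., 2022). They allow non-Gaussian innovations, but one very large jump is enough to spoil them.
- Estimators based on quantiles (Chakar, 2015; Chakar et al., 2017). They treat the jumps as outliers, whatever their size, but their theory is Gaussian.

This paper is about the second family. The model is that of Chakar (2015):
$$y_i=\mu_k^\star+\eta_i\quad(t^\star_{n,k}<i\le t^\star_{n,k+1},\ 0\le k\le m^\star),\qquad \eta_i-\sum_{r=1}^p\phi_r^\star\eta_{i-r}=\epsilon_i .\tag{1}$$
The number $m^\star$ of changes is fixed and $(\eta_i)$ is stationary. Throughout, the $\epsilon_i$ are i.i.d., non-degenerate, integrable and centered. The vector $\Phi^\star=(\phi^\star_r)$ belongs to the set $\mathcal D_p$ of those $\Phi\in\mathbb R^p$ for which $\Phi(z)=1-\sum_r\phi_rz^r$ has no zero in the closed unit disc.

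Put $x_i=y_i-y_{i-1}$ and $x_h^\pm=(x_{i+h}\pm x_i)_i$. Let $Q_n$ be the scale estimator of Rousseeuw and Croux (1993), a fixed multiple of the first quartile of the pairwise distances in a sample. The autocorrelation estimator of Ma and Genton (2000) is
$$\widetilde\rho_n(h)=\frac{Q_n^2(x_h^+)-Q_n^2(x_h^-)}{Q_n^2(x_h^+)+Q_n^2(x_h^-)},\qquad\widetilde\rho_n(0)=1,\tag{2}$$
and Chakar's estimator $\widetilde\Phi_n=(\widetilde\phi_{n,r})$ solves
$$\widetilde\rho_n(h)=\sum_{r=1}^p\widetilde\phi_{n,r}\,\widetilde\rho_n(|h-r|),\qquad 2\le h\le p+1 .\tag{3}$$
Its consistency for Gaussian innovations is contained in Chakar (2015, Proposition 2.1), which builds on Lévy-Leduc et al. (2011). The segmentation results of Chakar (2015) are stated without Gaussianity, given a good estimator of $\Phi^\star$. It is therefore natural to ask for which innovations $\widetilde\Phi_n$ is consistent.

Formula (2) goes back to Gnanadesikan and Kettenring (1972). It is exact for elliptical distributions, and it is known that estimators of this kind can be biased otherwise. Dürre et al. (2015) survey them, and Chakar et al. (2017) modify their median-based AR(1) estimator for Cauchy innovations. We know of no result that determines the set of admissible distributions.

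The classical characterizations by linear forms do not determine it either. Those of Pólya and Linnik (Kagan et al., 1973) compare entire distributions, and that of Braverman (1985) uses an absolute moment. Here a single quantile of each linear form is involved, and the errors in different quantiles could cancel in (2) or (3).

We shall prove that, for $p\ge2$, they cannot cancel for all $\Phi^\star$ unless the innovations are Gaussian (Section 2). The characterization behind this result is stated in Section 3. Section 4 deals with the size of the error and its effect on the selected number of changes. The proofs are in Section 5.

## 2. Consistency of the robust estimator

Values of $n$ for which $\widetilde\Phi_n$ is undefined are discarded in what follows.

**Proposition 2.1.** *Let $p\ge2$, and assume that the innovations are not Gaussian. There is a non-empty open subset of $\mathcal D_p$ such that, for every $\Phi^\star$ in it, almost surely no subsequence of $(\widetilde\Phi_n)$ converges to $\Phi^\star$. Hence $\widetilde\Phi_n$ is consistent for all $\Phi^\star\in\mathcal D_p$ if and only if the innovations are Gaussian.*

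No density, symmetry or finite variance is assumed. For a class that contains the contaminated normal distributions of robust statistics, the failure occurs almost everywhere.

**Proposition 2.2.** *Let $p\ge2$. Assume that $\epsilon_0$ is not Gaussian and is distributed as $V+WZ$, where $Z$ is standard Gaussian, $(V,W)$ is bounded and independent of $Z$, and $W$ is bounded below by a positive constant. Then the open set of Proposition 2.1 can be taken of full Lebesgue measure in $\mathcal D_p$.*

The obstruction is not created by differencing.

**Proposition 2.3.** *Apply (2) directly to $(\eta_i)$, and assume that the innovations have finite variance. The resulting estimators of the autocorrelations at lags $1,2,3$ are consistent for every order $p$ and every $\Phi^\star\in\mathcal D_p$ if and only if the innovations are Gaussian.*

These propositions are proved in Sections 5.1 and 5.2.

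*Remark 2.1.* The proofs are unchanged if the first quartile in $Q_n$ is replaced by any quantile of order in $(0,0.95]$. Independence cannot be weakened to absence of correlation, because multiplying Gaussian innovations by a common random factor does not change $\widetilde\Phi_n$. We do not know whether Proposition 2.1 holds for $p=1$, or for all non-integrable innovations.

## 3. A characterization of the Gaussian distribution

We call $x\ge0$ a *quartile* of a random variable $X$ if $P(|X|<x)\le1/4\le P(|X|\le x)$, and denote it by $q(X)$ when it is unique. Let $Z$ be standard Gaussian, with distribution function $G$, and let
$$c=q(Z)=G^{-1}(5/8)\approx0.31864 .$$

We shall use AR(2) processes with two complex roots close to $1$. For these, $x_{i+h}-x_i$ is nearly a sum of $h$ innovations plus $h$ times a slowly varying drift. In the limit, the equations (3) become the hypothesis of the following result.

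**Proposition 3.1.** *Let $\xi_1,\xi_2,\xi_3$ be i.i.d., symmetric, with finite positive variance, and independent of $Z$. Put $S_h=\xi_1+\dots+\xi_h$. Assume that, for every small $s>0$, the quantity*
$$h\left(q(Z+sS_h/h)^2-c^2\right)\tag{4}$$
*is the same for $h=1,2,3$. Then $\xi_1$ is Gaussian.*

The proof, in Section 5.3, borrows from Linnik the use of a Mellin transform of the characteristic function. It involves
$$K(z)=\frac2\pi\int_0^\infty e^{-t^2/2}\,t^{z-1}\sin(ct)\,dt,\qquad\operatorname{Re}z>0.\tag{5}$$
We show that a non-Gaussian solution would give a number $\beta$ with $K(\beta)=K(2\beta)=0$. The zeros of $K$ are close to the numbers $(j\pi/c)^2$, so this is ruled out by the irrationality of $\sqrt2$.

*Remark 3.1.* A first-order expansion around the Gaussian distribution cannot give this result. The first zero $\lambda_1$ of $K$ lies between $97.70$ and $97.74$ by Lemma 5.5. As $|x|\to\infty$,
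$$\int_0^\infty e^{-t^2/2}t^{\lambda_1}\cos(xt)\,dt\sim-\Gamma(\lambda_1+1)\sin(\pi\lambda_1/2)\,|x|^{-\lambda_1-1}.$$
Thus $e^{-t^2/2}(1+\kappa|t|^{\lambda_1})$ is a characteristic function for small $\kappa$ of the appropriate sign. Since $K(\lambda_1)=0$, this non-Gaussian distribution satisfies $q(Z+s\xi_1)^2=c^2(1+s^2)$ for every $s$, exactly as the Gaussian does.

## 4. Size of the error and selection of the number of change-points

**Proposition 4.1.** *Let $p=1$ and $\phi_1^\star=1/2$. For every $b\in\mathbb R$, there are innovations with a symmetric, unimodal, compactly supported density such that $\widetilde\phi_{n,1}\to b$ almost surely.*

*Remark 4.1.* The proof uses only that the scale is equivariant, positive and weakly continuous on symmetric unimodal densities. The same conclusion therefore holds with the median absolute deviation or the interquartile range in place of $Q_n$.

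For $b=1$, the limiting decorrelation filter gives all segments the same mean. Other values of $b$ create false changes. Let $SS_m$ be the smallest residual sum of squares of $(y_i-\widetilde\phi_{n,1}y_{i-1})_{1\le i\le n}$ over the segmentations with $m$ changes and segments of length at least $\Delta_n$. Let $n_0,\dots,n_m$ be the optimal lengths. Following Zhang and Siegmund (2007), Chakar (2015) selects the maximizer $\widehat m$, over $0\le m\le m_{\max}$, of
$$C_m=-\frac{n-m+1}2\log SS_m+\log\Gamma\Big(\frac{n-m+1}2\Big)-\frac12\sum_{k=0}^m\log n_k-m\log n .$$

**Proposition 4.2.** *Take the process of Proposition 4.1 with $b=-1$. If $m^\star=0$, $m_{\max}\ge2$ and $\Delta_n\le n^{1/5}$, then $P(\widehat m=0)\to0$.*

These two propositions are proved in Sections 5.4 and 5.5.

## 5. Proofs

Two standard facts are used repeatedly. First, if $X_k\to X$ in distribution, then any sequence of quantiles of $|X_k|$ with orders tending to $1/4$ is bounded, and its limit points are quartiles of $X$. Second, if $X$ is symmetric with integrable characteristic function $f_X$, then
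$$P(|X|\le x)=\frac2\pi\int_0^\infty f_X(t)\,\frac{\sin(xt)}t\,dt .\tag{6}$$

### 5.1. Proof of Proposition 2.1

Let $\xi,\xi_0,\xi_1,\dots$ be independent copies of $\epsilon_0-\epsilon_1$, with characteristic function $f$, and let $S_h=\xi_1+\dots+\xi_h$. For $\Phi\in\mathcal D_p$, define
$$\sum_{j\ge0}a^\pm_{h,j}z^j=\frac{(1\pm z^h)(1-z)}{\Phi(z)},\qquad Y_h^\pm=\sum_{j\ge0}a_{h,j}^\pm\xi_j .$$
Let $\mathcal C_p$ be the set of those $\Phi\in\mathcal D_p$ for which there are quartiles $q_h^\pm$ of $Y_h^\pm$ and numbers $\rho_h\in[-1,1]$, with $\rho_0=1$, such that
$$\rho_h\left((q_h^+)^2+(q_h^-)^2\right)=(q_h^+)^2-(q_h^-)^2,\qquad1\le h\le p+1,\tag{7}$$
$$\rho_h=\sum_{r=1}^p\phi_r\rho_{|h-r|},\qquad2\le h\le p+1.\tag{8}$$

Consider sequences $N_k\to\infty$ and $T_k$ with $T_k/N_k\to\infty$. Suppose that the functions $\ell_k(t)=T_k(1-f(t/N_k))$ satisfy
$$\ell_k(t)\le2(|t|^{1/4}+t^2)\tag{9}$$
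and converge locally uniformly to some $\ell$. Put
$$L(t)=\frac1{2\pi}\int_0^\infty\!\!\int_0^{2\pi}\ell(te^{-u}\cos\omega)\,d\omega\,du .\tag{10}$$
We call $U$ a *limit drift* if it has characteristic function $e^{-L}$ for such sequences and an everywhere positive density. It is taken independent of the $\xi_j$.

We need four lemmas.

**Lemma 5.1.** *The set $\mathcal C_p$ is closed in $\mathcal D_p$. If $\Phi^\star\notin\mathcal C_p$, then almost surely no subsequence of $(\widetilde\Phi_n)$ converges to $\Phi^\star$. If the quartiles of $Y_h^\pm$ at $\Phi^\star$ are unique and positive, then $\widetilde\rho_n(h)$ converges almost surely to the number $\rho_h$ given by (7).*

**Lemma 5.2.** *Assume that $p\ge2$ and $\mathcal C_p=\mathcal D_p$, and let $U$ be a limit drift. For every $s>0$, the quantity $h\left(q(U+sS_h/h)^2-q(U)^2\right)$ is the same for $h=1,2,3$.*

**Lemma 5.3.** *There is a limit drift $U$ such that $\inf_{|t|\ge1}L(t)/|t|^{1/4}>0$, and whose density $d$ satisfies $d'<0$ on $(0,\infty)$.*

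**Lemma 5.4.** *If $p\ge2$ and $\mathcal C_p=\mathcal D_p$, then $E\xi^2<\infty$.*

*Proof of Lemma 5.1.* The sequences $a_h^\pm$ depend continuously on $\Phi$ in $\ell^1$, so $Y_h^\pm$ depends continuously on $\Phi$ in $L^1$. Closedness follows by extracting convergent subsequences in (7) and (8).

Apart from at most $2m^\star$ terms, $x_h^\pm$ coincides with the stationary ergodic sequence $(\sum_ja^\pm_{h,j}\epsilon_{i+h-j})_i$. Almost surely, its empirical distribution converges weakly to the marginal distribution of that sequence. The empirical distribution of its pairwise distances then converges to the distribution of $|Y_h^\pm|$. Up to their common constant factor, the $Q_n(x_h^\pm)$ are thus bounded, and their limit points are quartiles of $Y_h^\pm$. This proves the last assertion. On the same event, if a subsequence of $(\widetilde\Phi_n)$ tends to $\Phi^\star$, a further extraction in (2) and (3) gives (7) and (8). ∎

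*Proof of Lemma 5.2.* We omit the index $k$. Fix $w=1/s$, and put
$$\theta=w/N,\qquad\zeta=e^{-1/T+i\theta},\qquad\Phi(z)=(1-\zeta z)(1-\bar\zeta z).$$
This is a point of $\mathcal D_p$ with $\phi_1\to2$, $\phi_2\to-1$ and $\phi_r=0$ for $r>2$. Note that $\theta\to0$ and $\theta T\to\infty$.

The coefficients of $1/\Phi(z)$ are $\operatorname{Im}(\zeta^{j+1})/\operatorname{Im}\zeta$. Hence, for $j>h$ and some phases $\omega_h^\pm$,
$$a_{h,j}^\pm=B_h^\pm e^{-j/T}\cos(j\theta+\omega_h^\pm),\qquad B_h^\pm=\frac{|1\pm\zeta^{-h}|\,|1-\zeta^{-1}|}{\sin\theta}.$$
Since $|1-\zeta^{-h}|\sim h\theta$, we have $B_h^+\to2$ and $NB_h^-\to hw$. The coefficients with $j\le h$ converge to those of $(1\pm z^h)/(1-z)$. For the minus sign, this is $1+z+\dots+z^{h-1}$.

If $t'\to t$, then, for arbitrary phases $\omega$,
$$\frac1T\sum_{j>h}\ell_k\big(t'e^{-j/T}\cos(j\theta+\omega)\big)\longrightarrow L(t).$$
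Indeed, by (9) the indices $j>AT$ contribute $O(e^{-A/4})$. For the other indices, replace $\ell_k$ by $\ell$ and form blocks of $\lfloor2\pi/\theta\rfloor$ consecutive terms. Within a block, $e^{-j/T}$ varies by $O(1/(\theta T))$, while the angle goes once around the circle in steps $\theta$. We thus have a Riemann sum for (10).

Since $\log f\sim f-1$ at the origin, it follows that, in distribution,
$$Y_h^+/N\to2U,\qquad Y_h^-\to S_h+hwU .$$
These limits have positive densities, hence unique quartiles. By (7),
$$N^2(1-\rho_h)\longrightarrow\frac{\chi_h}{2q(U)^2},\qquad\text{where }\chi_h=q(S_h+hwU)^2,\quad\chi_0=0 .$$
For $h=2,3$, equation (8) reads
$$(1-\rho_h)-\phi_1(1-\rho_{h-1})-\phi_2(1-\rho_{h-2})=|1-\zeta|^2\sim w^2/N^2 .$$
Therefore $\chi_h-2\chi_{h-1}+\chi_{h-2}=2w^2q(U)^2$. This means that $\chi_h-h^2w^2q(U)^2$ is proportional to $h$ for $h\le3$. Dividing by $hw^2$ gives the lemma. ∎

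*Proof of Lemma 5.3.* Let $M(x)=E\min(\xi^2,x^2)$ and $F(u)=\log M(e^u)$ for $u\ge0$. Both $F(u)$ and $2u-F(u)$ are continuous and nondecreasing. Integrability gives $M(x)=o(x)$ and $F(u)\le u+\log E|\xi|$.

Call an interval $(a,b)\subset(0,\infty)$ *steep* if $F(b)-F(a)>\frac74(b-a)$. We claim that arbitrarily large points lie in no steep interval. Otherwise, for some $u_0$, every segment $[u_0,u_1]$ is covered by finitely many steep intervals. In a minimal subcover, each point is covered at most twice, and the union is an interval $(a,b)$. The increment of $2u-F(u)$ over this union is then at most $(b-a)/2$. Hence $F(b)\ge F(0)+\frac32(b-u_0)$, which is impossible for large $u_1$.

By continuity, a positive point lying in no steep interval is not an endpoint of one either. Take such points $\log N_k\to\infty$, and put $T_k=N_k^2/M(N_k)$, so that $T_k/N_k\to\infty$. For $t>0$, consider
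$$T_k\,E\min(t^2\xi^2/N_k^2,1)=t^2M(N_k/t)/M(N_k).\tag{11}$$
This quantity is at most $t^{1/4}$ for $t\le1$, at most $t^2$ for $t\ge1$, and at least $t^{1/4}$ for $1\le t\le N_k$. As $1-\cos x\le2\min(x^2,1)$, the bound (9) holds. Moreover $|\sqrt{\ell_k(t)}-\sqrt{\ell_k(t')}|\le\sqrt{\ell_k(t-t')}$, because $2(1-f(t))=E|1-e^{it\xi}|^2$. So a subsequence of $(\ell_k)$ converges locally uniformly.

Define $L_k$ by (10) with $\ell_k$ in place of $\ell$. By dominated convergence, $L_k\to L$ and $L$ is continuous. With $\omega$ uniform on $[0,2\pi]$ and independent of $\xi$,
$$L_k(t)=T_k\int_0^\infty(1-\cos ty)\,\frac{P(|\xi\cos\omega|>N_ky)}y\,dy=T_k\,EH(t\xi/N_k),$$
where $H(x)=\int_0^{|x|}E[1-\cos(v\cos\omega)]\,dv/v$. The function $H$ is bounded below by a positive multiple of $\min(x^2,1)$. So (11) gives the required lower bound on $L$.

The integral formula shows that $e^{-L_k/2}$ corresponds to a symmetric infinitely divisible distribution whose Lévy density is nonincreasing in $|y|$. Symmetric unimodality is preserved by convolution (Wintner's theorem), by mixtures and by weak limits. Approximation by compound Poisson distributions shows that $e^{-L_k/2}$, and hence $e^{-L/2}$, corresponds to a symmetric unimodal distribution.

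The density $d_1$ of this last distribution is smooth, by the lower bound on $L$. It is positive, since it is unimodal and a non-degenerate infinitely divisible distribution has unbounded support. Finally $d=d_1*d_1$ satisfies, for $x>0$,
$$d'(x)=\int_0^\infty d_1'(y)\,\big(d_1(y-x)-d_1(y+x)\big)\,dy .$$
The integrand is nonpositive. It is negative at any $y>x$ with $d_1'(y)<0$, and such points exist. So $d'(x)<0$. ∎

*Proof of Lemma 5.4.* Take $U$ from Lemma 5.3 and put $q_0=q(U)$. The function
$$g(x)=\tfrac14-P(|U+x|\le q_0)$$
is even, smooth and nondecreasing on $[0,\infty)$, with $g(0)=0$ and $g''(0)=-2d'(q_0)>0$. It therefore lies between two positive multiples of $\min(x^2,1)$. Hence $\Lambda(s)=Eg(s\xi)$ is of the same order as
$$e(s)=E\min(s^2\xi^2,1)\le sE|\xi| .$$

We have $0\le1-f(st)\le2(1+t^2)e(s)$, and $e^{-L}$ decays faster than any power. By Fourier inversion, the density of $U+sS_h/h$ is $d+O(e(s))$ uniformly as $s\to0$. By (6),
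$$P(|U+sS_h/h|\le q_0)=\tfrac14-h\Lambda(s/h)+O(e(s)^2).$$
Consequently
$$q(U+sS_h/h)^2-q_0^2=\frac{q_0}{d(q_0)}\,h\Lambda(s/h)+O(e(s)^2).$$
Lemma 5.2 with $h=1,2$ now gives
$$4\Lambda(s/2)=\Lambda(s)+O(e(s)^2)=(1+O(s))\Lambda(s).$$
Thus $4^j\Lambda(2^{-j})$ is bounded. So is $4^je(2^{-j})=M(2^j)$, which increases to $E\xi^2$. ∎

*Proof of Proposition 2.1.* By Lemma 5.1, it suffices to show that $\mathcal C_p=\mathcal D_p$ forces Gaussian innovations. Under this assumption, Lemma 5.4 allows us to rescale so that $E\xi^2=1$. The choice $N_k=k$, $T_k=k^2$ satisfies (9) and gives $\ell(t)=t^2/2$ and $L(t)=t^2/8$. So $Z/2$ is a limit drift, and Lemma 5.2 yields the hypothesis of Proposition 3.1. Hence $\epsilon_0-\epsilon_1$ is Gaussian. By Cramér's theorem, independent summands of a Gaussian variable are Gaussian, and so is $\epsilon_0$. ∎

### 5.2. Proofs of Propositions 2.2 and 2.3

*Proof of Proposition 2.2.* We may write $\xi_j=V_j+W_jZ_j$, where the $(V_j,W_j,Z_j)$ are i.i.d. and satisfy the same conditions as $(V,W,Z)$. For $a=a_h^\pm$, symmetry gives
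$$P(|Y_h^\pm|\le x)=2\,E\,G\bigg(\frac{x-\sum_ja_jV_j}{(\sum_ja_j^2W_j^2)^{1/2}}\bigg)-1 .$$
Near each point of $\mathcal D_p$, the map $\Phi\mapsto a\in\ell^1$ extends holomorphically. For real $\Phi$, the sum under the root is bounded below, since $a_0=1$. The integrand is therefore holomorphic and uniformly bounded on a non-random complex neighborhood of each real point $(\Phi,x)$.

So the probability is real-analytic in $(\Phi,x)$, with a positive derivative in $x$. By the implicit function theorem, the $q_h^\pm$ are analytic in $\Phi$, and so are the $\rho_h$. The set $\mathcal D_p$ is connected, as the paths $\Phi(\lambda z)$, $0\le\lambda\le1$, show. Thus $\mathcal C_p$ is the zero set of an analytic map on a connected open set. This map is not identically zero, by Section 5.1, so $\mathcal C_p$ has measure zero. ∎

*Proof of Proposition 2.3.* In the Gaussian case, the quartile of a linear form is $c$ times its standard deviation, and consistency follows as in Lemma 5.1.

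Conversely, consider the nonzero filters $v\in\ell^1$ with the following property. For $h=1,2,3$, equation (7) holds with $\rho_h=\sum_jv_jv_{j+h}/\sum_jv_j^2$ and some quartiles of the linear forms with generating functions $(1\pm z^h)v(z)$. As in Lemma 5.1, this property is preserved under nonzero $\ell^1$ limits, and consistency implies it for every causal autoregressive filter.

For $\Phi\in\mathcal D_2$ and $0<\lambda<1$, one such filter is
$$\frac1{(1+\lambda z+\dots+\lambda^{k-1}z^{k-1})\,\Phi(z)}=\frac{1-\lambda z}{(1-\lambda^kz^k)\,\Phi(z)} .$$
Letting $k\to\infty$ and then $\lambda\to1$ gives the property for $(1-z)/\Phi(z)$. The autocorrelations of this ARMA(2,1) filter satisfy (8). Hence $\mathcal C_2=\mathcal D_2$, and Section 5.1 applies. ∎

### 5.3. Proof of Proposition 3.1

Rescaling $s$, we may assume that $\xi=\xi_1$ has variance one. Let $f$ be its characteristic function, and define
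$$\psi(t)=e^{t^2/2}f(t)-1,\qquad A_j(u)=\frac2\pi\int_0^\infty e^{-t^2/2}\,\psi(ut)^j\,\frac{\sin(ct)}t\,dt$$
for $1\le j\le3$ and $0<u\le1/3$. We have $\psi(t)=o(t^2)$ at the origin.

If $\psi(t)=O(|t|^\gamma)$ at the origin, then $|\psi(t)|\le C|t|^\gamma e^{t^2/2}$ everywhere, so that $A_j(u)=O(u^{j\gamma})$. By dominated convergence,
$$\psi(t)/|t|^\gamma\to\kappa\quad\Longrightarrow\quad A_j(u)/u^{j\gamma}\to\kappa^jK(j\gamma).\tag{12}$$
Finally, put $s_h=s/\sqrt{h^2+hs^2}$. Then $s_h=(1+O(s^2))\,s_1/h$ and $s_2\le s_1/\sqrt2$.

The last three of the following lemmas are under the assumptions of Proposition 3.1.

**Lemma 5.5.** *The zeros of $K$ in $\operatorname{Re}z>0$ are simple, and they are real numbers*
$$\lambda_j=(j\pi/c)^2+\theta_j,\qquad\tfrac12\le\theta_j\le\tfrac12+\tfrac{c^2}4,\qquad j\ge1 .$$
*No zero is twice another.*

**Lemma 5.6.** *For $h=2,3$, as $s\to0$,*
$$A_1(s_1)=(1+O(s^2))\;h\sum_{j=1}^h\binom hjA_j(s_h).\tag{13}$$

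**Lemma 5.7.** *If $\gamma\ge2$ and $\psi(t)=O(|t|^\gamma)$, then $A_1(u)=O(u^{2\gamma})$.*

**Lemma 5.8.** *If $\xi$ is not Gaussian, there are $\beta\ge2$ and $\kappa\ne0$ such that $\psi(t)\sim\kappa|t|^\beta$ as $t\to0$.*

*Proof of Lemma 5.5.* Let $w(x)=\int_0^\infty e^{-t^2/2}t^{z-1}\sin(xt)\,dt$. An integration by parts gives $w''+xw'+zw=0$. Hence $y=e^{x^2/4}w$ satisfies
$$-y''+\Big(\frac12+\frac{x^2}4\Big)y=zy,\qquad y(0)=0,\qquad y'(0)=2^{(z-1)/2}\,\Gamma\Big(\frac{z+1}2\Big)\ne0 .$$
The zeros of $K$ are therefore the Dirichlet eigenvalues of this operator on $(0,c)$. They are real, and comparison with constant potentials by the min–max principle gives the stated bounds. At a zero, differentiating the equation in $z$ gives $y'(c)\,\partial_zy(c)=\int_0^cy^2>0$, so the zero is simple.

Since $2i^2-j^2$ is a nonzero integer for $i,j\ge1$,
$$|2\lambda_i-\lambda_j|\ge\frac{\pi^2}{c^2}-\frac{1+c^2}2>0 .$$
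The last inequality holds for all $c\le1.96$. This is the only use of the value of $c$, which explains Remark 2.1. ∎

*Proof of Lemma 5.6.* The variable $X_h=(Z+sS_h/h)/\sqrt{1+s^2/h}$ has characteristic function $e^{-t^2/2}(1+\psi(s_ht))^h$. Its density is therefore $G'+O(s^2)$ uniformly, and $q(X_h)=c+O(s^2)$. By (6),
$$P(|X_h|\le c)-\frac14=\sum_{j=1}^h\binom hjA_j(s_h).$$
The mean value theorem, applied to the distribution function of $|X_h|$ between $c$ and $q(X_h)$, gives
$$q(X_h)^2-c^2=-\frac c{G'(c)}\,(1+O(s^2))\sum_{j=1}^h\binom hjA_j(s_h).$$
On the other hand, (4) equals $(h+s^2)(q(X_h)^2-c^2)+c^2s^2$. Equating its values at $1$ and at $h$ gives (13). ∎

*Proof of Lemma 5.7.* Put $a(u)=|A_1(u)|/u^2$, which tends to $0$ by (12). Equation (13) with $h=2$ gives
$$a(s_1)\le(1+Cs_1^2)\,a(s_2)+Cs_1^{2\gamma-2}.$$
Every small $u$ equals $s_1$ for some $s$, so this inequality can be iterated from $u$. The $i$th iterate is at most $2^{-i/2}u$. The product of the factors is therefore bounded, the remainder tends to $0$, and the error terms sum to $O(u^{2\gamma-2})$. ∎

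*Proof of Lemma 5.8.* The Gaussian distribution is determined by its moments. So there is a largest $k\ge1$ such that $E\xi^{2j}=EZ^{2j}$ for all $j\le k$. If $E\xi^{2k+2}<\infty$, Taylor's formula gives the result with $\beta=2k+2$. Assume from now on that $E\xi^{2k+2}=\infty$.

*Reduction to a positive function.* Let
$$r(x)=(-1)^{k+1}\Big(\cos x-\sum_{j=0}^k\frac{(-1)^jx^{2j}}{(2j)!}\Big),\qquad R(t)=Er(t\xi).$$
The function $r$ is the $2k$-fold primitive of $1-\cos x$, so it is positive and increasing on $(0,\infty)$. The ratio $xr'(x)/r(x)$ tends to $2k+2$ at $0$ and to $2k$ at infinity, so it is bounded by some $\nu>2k+2$. Hence $R(t)$ is nondecreasing and $t^{-\nu}R(t)$ is nonincreasing for $t>0$. Also $R(t)=O(t^{2k})$, and $R(t)/t^{2k+2}\to\infty$ as $t\downarrow0$ by Fatou's lemma.

Since $f(t)-e^{-t^2/2}=(-1)^{k+1}(R(t)-Er(tZ))$, there is a constant $\kappa_0$ such that
$$(-1)^{k+1}\psi(t)=R(t)-\kappa_0t^{2k+2}+O(t^2R(t))\sim R(t).\tag{14}$$
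Let $\beta=\sup\{\gamma:R(t)=O(t^\gamma)\}$, which lies in $[2,2k+2]$, and put
$$\widehat R(z)=\int_0^1R(t)\,t^{-z-1}dt,\qquad\widehat\psi(z)=\int_0^1\psi(t)\,t^{-z-1}dt .$$
Both integrals converge absolutely for $\operatorname{Re}z<\beta$. The first diverges for real $z>\beta$, because its convergence and the monotonicity of $R$ would give $R(t)=O(t^z)$.

*Continuation beyond $\beta$.* Lemma 5.7 with $\gamma=\max(2,(\beta+1)/2)$ gives $A_1(u)=O(u^{\beta+1})$. For all $u>0$, let $A^\circ(u)$ be the integral defining $A_1(u)$, restricted to $t\le1/u$. It is bounded, and it differs from $A_1(u)$ by $O(e^{-1/(3u^2)})$ as $u\to0$. By Fubini's theorem,
$$\int_0^\infty A^\circ(u)\,u^{-z-1}du=K(z)\,\widehat\psi(z),\qquad0<\operatorname{Re}z<\beta .$$
The left side is holomorphic in the strip $0<\operatorname{Re}z<\beta+1$. By Lemma 5.5, $\widehat\psi$ extends meromorphically to this strip, with only real simple poles. By (14), the function
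$$\widehat R(z)-(-1)^{k+1}\widehat\psi(z)-\frac{\kappa_0}{2k+2-z}$$
is holomorphic there. So $\widehat R$ also extends to the strip, with only real simple poles.

*Tauberian step.* We use two classical theorems (Widder, 1941, Chapters II and V). Let $F\ge0$ be nondecreasing on $[0,\infty)$, and let its Laplace transform $\mathcal LF$ have abscissa of convergence $a\in(0,\infty)$.

- Landau's theorem: $\mathcal LF$ has no holomorphic extension to a neighborhood of $a$.
- The Wiener–Ikehara theorem: if $\mathcal LF(z)-\kappa_1/(z-a)$ extends continuously to $\operatorname{Re}z\ge a$, then $e^{-au}F(u)\to\kappa_1$.

Take $F(u)=e^{\nu u}R(e^{-u})$, so that $\mathcal LF(z)=\widehat R(\nu-z)$ and $a=\nu-\beta$. By the first theorem, $\beta$ is indeed a pole of $\widehat R$. It is simple, and it is the only pole on the line $\operatorname{Re}z=\beta$. By the second theorem, $R(t)\sim\kappa_1t^\beta$ with $\kappa_1\ne0$. The lemma follows from (14). ∎

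*Proof of Proposition 3.1.* Suppose that $\xi$ is not Gaussian, and take $\beta$ and $\kappa$ from Lemma 5.8. By Lemma 5.7, $A_1(u)=O(u^{2\beta})$. Comparing with (12) for $j=1$ gives $K(\beta)=0$.

Put $D=\kappa^2K(2\beta)$ and $a(u)=A_1(u)/u^{2\beta}$, which is bounded. By (12), $A_2(u)=(D+o(1))u^{2\beta}$ and $A_3(u)=o(u^{2\beta})$. Dividing (13) by $s_1^{2\beta}$, we obtain
$$a(s_1)=h^{2-2\beta}\Big(a(s_h)+\frac{h-1}2D\Big)+o(1),\qquad h=2,3 .$$
As $s\to0$, both $s_1$ and $s_h$ run through all small positive values. So $\bar a=\limsup_{u\to0}a(u)$ satisfies
$$(2^{2\beta-2}-1)\,\bar a=D/2,\qquad(3^{2\beta-2}-1)\,\bar a=D .$$
Since $2\beta-2\ge2$, strict convexity gives $3^{2\beta-2}-2\cdot2^{2\beta-2}+1>0$. Hence $\bar a=0$ and $D=0$. Thus $K(\beta)=K(2\beta)=0$, which contradicts Lemma 5.5. ∎

### 5.4. Proof of Proposition 4.1

For $\phi_1^\star=1/2$, the four sequences of coefficients are
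$$a_1^+=(1,\tfrac12,-\tfrac34,\dots),\qquad a_1^-=(1,-\tfrac32,\tfrac14,\dots),$$
$$a_2^+=(1,-\tfrac12,\tfrac34,-\tfrac58,\dots),\qquad a_2^-=(1,-\tfrac12,-\tfrac54,\tfrac38,\dots),$$
where each omitted term is half the preceding one.

We first compute the numbers $\rho_h$ of (7) for symmetric $\alpha$-stable innovations, $0<\alpha\le2$. In this case $q(Y_h^\pm)$ is proportional to $\|a_h^\pm\|_\alpha=(\sum_j|a_{h,j}^\pm|^\alpha)^{1/\alpha}$. As $\alpha\to0$,
$$(1-2^{-\alpha})\,\|a_h^\pm\|_\alpha^\alpha=1+\alpha\log\big(2^{h+1}|a^\pm_{h,h+1}|\big)+O(\alpha^2).$$
So $\|a_h^+\|_\alpha/\|a_h^-\|_\alpha$ tends to $3$ for $h=1$ and to $5/3$ for $h=2$. Together with direct summation at $\alpha=1$ and $\alpha=2$, this gives the following values.

| | $\alpha\to0$ | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|
| $\rho_1$ | $4/5$ | $0$ | $-1/4$ |
| $\rho_2$ | $8/17$ | $-15/113$ | $-1/8$ |

Moreover $\rho_1$ vanishes only at $\alpha=1$, because
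$$\|a_1^+\|_\alpha^\alpha-\|a_1^-\|_\alpha^\alpha=\frac{(3^\alpha-1)(2-2^\alpha)}{2^\alpha(2^\alpha-1)} .$$
The function $\rho_2-b\rho_1$ is negative at $\alpha=1$. It is positive at $\alpha=2$ if $b>1/2$, and positive near $\alpha=0$ if $b\le1/2$. In both cases, it has opposite signs at the endpoints of some compact interval $I\subset(0,2]\setminus\{1\}$.

Now condition the stable distribution on $[-B,B]$, with $1\le B\le\infty$. The resulting distributions have symmetric unimodal densities and depend weakly continuously on $(\alpha,B)\in I\times[1,\infty]$. Their absolute moments of order $\frac12\min I$ are uniformly bounded. Since the coefficients decay geometrically, the distributions of the $Y_h^\pm$ are also weakly continuous in $(\alpha,B)$. They have symmetric unimodal densities, so their quartiles are unique and positive.

Thus $\rho_1$ and $\rho_2$ are continuous on the compact set $I\times[1,\infty]$. For a large finite $B$, $\rho_1$ still has no zero on $I$, and $\rho_2-b\rho_1$ still changes sign. Choose $\alpha\in I$ at which the latter vanishes. By (3) and Lemma 5.1,
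$$\widetilde\phi_{n,1}=\widetilde\rho_n(2)/\widetilde\rho_n(1)\to b\quad\text{almost surely.}\qquad∎$$

### 5.5. Proof of Proposition 4.2

We may assume that $y=\eta$. Let $\sigma^2=E\epsilon_0^2$ and $v_i=\eta_i-\widetilde\phi_{n,1}\eta_{i-1}$, and let $\bar v$ be the sample mean of the $v_i$. Since $\widetilde\phi_{n,1}\to-1$, we have $\bar v=O_P(n^{-1/2})$ and
$$SS_0/n\to\operatorname{Var}(\eta_1+\eta_0)=4\sigma^2 .$$

Cut the sample into blocks of length $l=\lceil n^{1/5}\rceil$, and keep those at distance at least $l$ from both ends. As $\eta$ is bounded, summing (1) over a block $J$ gives, uniformly in $J$,
$$\sum_{i\in J}(v_i-\bar v)=2(1-\widetilde\phi_{n,1})\sum_{i\in J}\epsilon_i+O_P(1).$$

For bounded i.i.d. centered variables, Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII) states that
$$P\Big(\sum_{i\in J}\epsilon_i>\sigma x\sqrt l\Big)\sim1-G(x)\qquad\text{when }0\le x=o(l^{1/6}).$$
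For $x^2=1.56\log n$, this probability is $n^{-0.78+o(1)}$. There are $(1+o(1))n^{0.8}$ independent blocks, so with probability tending to one some block $J$ exceeds this level. The two endpoints of $J$ form an admissible segmentation, whence
$$SS_0-SS_2\ge\frac1l\Big(\sum_{i\in J}(v_i-\bar v)\Big)^2\ge(16\times1.56+o_P(1))\,\sigma^2\log n .$$
Using $n_k\le n$ and $\log(SS_0/SS_2)\ge(SS_0-SS_2)/SS_0$, we obtain
$$C_2-C_0\ge\frac{n-1}2\,\frac{SS_0-SS_2}{SS_0}+\log\frac{2SS_0}{n-1}-3\log n\ge(0.12+o_P(1))\log n .$$
Hence $C_2>C_0$ with probability tending to one. ∎
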